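# THE EXACT LIMIT OF DEFENDING ONLINE LEARNERS AGAINST DUPLICATION AND DELETION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Models trained on live data streams are exposed to an adversary who forges nothing and only deletes and duplicates genuine observations. Existing work optimizes such an attack against a fixed learner, which leaves open how much of the damage is unavoidable. In this paper, we answer this question for an adversary who may remove $k$ of the $m$ observations in every batch. Our main result is a coupling theorem. Samples of size $m$ from two arbitrary distributions can be made to differ in at most $k$ points, with probability one, if and only if their binomial counts on each single set can be made to differ by at most $k$. This determines the $\infty$-Wasserstein distance between i.i.d. samples in the Hamming metric. It follows that counting attains the exact limiting minimax error in every compact, continuous parametric model with atomless data, and that a memoryless attack matches it. For linear regression with Gaussian features and noise, this error is $\sigma k/(2\sqrt{m(m-k)})$. For general features, it is zero exactly when no direction is sub-Gaussian, even if only one observation per batch survives.

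## 1 INTRODUCTION

Many deployed models are updated from batches of incoming data, and an adversary with access to the pipeline can influence them without fabricating a single record. Reordering (Shumailov et al., 2021) and deletion with replication (Carreau et al., 2025) are enough to move a learned model. Every record that reaches the victim is genuine, so screening records one at a time gives little protection.

Anonymous (2026) formulates the online version of this threat. The attacker sees each i.i.d. batch, deletes and duplicates observations within a per-batch budget, and plans its edits to steer a gradient-descent victim. That work is motivated by the design of defenses, and its budget is meant to keep the attack undetected. However, its victim does not defend itself, and detectability is not analyzed. We ask the question behind it: *which distortions can this attacker hide from every possible victim?*

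Classical robust statistics does not answer this question, because there the budget is pooled over the dataset. An attacker with a pooled deletion rate $k/m$ can asymptotically confuse any two laws at total variation distance below $k/m$. A per-batch budget must also be respected on atypical batches, and over a long stream any positive probability of failure exposes the attack. The attacker therefore needs a coupling of two i.i.d. samples that *never* differ in more than $k$ points. Coupling the observations independently cannot do this, since all $m$ pairs then disagree with positive probability.

We determine exactly when such a coupling exists. The only obstruction is a set that contains too many points of one batch, too often.

**Main Contributions**

- We prove a necessary and sufficient condition, for all $m$, $k$ and all pairs of distributions, for two i.i.d. samples to be coupled within $k$ points (Theorem 2). We also give a formula that determines the smallest such $k$ to within one observation (Theorem 3).
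- We characterize the laws that deletion can imitate perfectly. The $m-k$ survivors of a batch from $P$ can be made exactly i.i.d. from $R$ if and only if $R(S)\ge P(S)^{m/(m-k)}$ for every set $S$ (Theorem 1).
- We find the limiting minimax error over all defenses and attacks, including its constant (Theorem 4). For linear regression, we obtain a closed form, a criterion for consistency, and the minimax rate under polynomial tails up to logarithms (Proposition 2).

## 2 RELATED WORKS

Online poisoning has mostly been studied as a control problem with a fixed victim (Zhang et al., 2020; Anonymous, 2026). On the defender's side, Huber & Strassen (1973) give a general theory of minimax tests, and Vallinayagam et al. (2026) study the sample complexity of testing under adaptive deletion with a pooled budget. In learning from untrusted batches (Qiao & Valiant, 2018), whole batches are corrupted. Diakonikolas et al. (2026) obtain consistent regression at a constant contamination rate in a different model, where only responses are contaminated. Our estimator follows the minimum-distance principle (Yatracos, 1985; Donoho & Liu, 1988). What is new is the matching attack, which shows that counts lose nothing in the limit.

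The link between adversarial indistinguishability and couplings is well known (Bhagoji et al., 2019; Pydi & Jog, 2020). Strassen's (1965) theorem gives a criterion for the coupling we need, but it ranges over all sets of *batches*. The closest results for product measures are those of Yu & Tan (2017) and Yu (2019). They derive limit theorems, as $m\to\infty$, for the smallest probability that two coupled samples are far apart, and Yu notes that the optimal coupling is not known explicitly. For the Hamming cost, we decide at every finite $m$ whether this probability is zero. To our knowledge, no such characterization was available. In dual form, it is a two-measure relative of the isoperimetric theorems of Harper (1966; 1999).

Two special cases of Theorem 1 are known. With one survivor, it is Border's (1991) theorem on symmetric auctions. On a two-point space, it is the criterion for stochastic ordering of binomial laws (see Klenke & Mattner, 2010). Angel et al. (2011) study deterministic deletions that preserve the uniform law. We borrow from differential privacy (Kairouz et al., 2015) the idea of reducing to one extremal pair of laws through Blackwell's (1953) theorem.

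## 3 METHODOLOGY

Section 3.1 states the threat model. Section 3.2 derives a condition that any hidden attack must satisfy, and Section 3.3 turns it into a defense. Section 3.4 outlines the matching attack.

### 3.1 THREAT MODEL

At each time $t=1,\dots,T$, the environment draws an independent batch $\mathbf z_t\sim P^{\otimes m}$ on a standard Borel space $\mathcal Z$. As in Anonymous (2026), the attacker chooses multiplicities from

$$\mathcal A=\Big\{\boldsymbol a\in\{0,\dots,L\}^m:\ \sum_i a_i=m,\ \|\boldsymbol a-\mathbf 1\|_1\le B\Big\}.$$

The victim receives the multiset containing $a_{t,i}$ copies of $z_{t,i}$. Since $\|\boldsymbol a-\mathbf 1\|_1$ is twice the number of zeros of $\boldsymbol a$, the largest feasible number of deletions is

$$k=\min\{\lfloor B/2\rfloor,\ m-\lceil m/L\rceil\}.$$

We assume $k\ge1$ and write $n=m-k\ge 1$.

An **attack** may be randomized. It may depend on $P$, on the victim's algorithm and on the whole clean stream, including future batches. It is **memoryless** if each $\boldsymbol a_t$ is drawn from a fixed conditional law given $\mathbf z_t$. A **defense** is any estimator computed from the received batches.

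For estimation, we make the following assumption. Theorems 1–3 do not need it.

**Assumption 1.** *(Parametric model) The data law belongs to a known family $\{P_\theta:\theta\in\Theta\}$, where $\Theta\subset\mathbb R^d$ is compact, each $P_\theta$ is atomless, and $\theta\mapsto P_\theta$ is continuous in total variation.*

Fix $\delta\in(0,1/2)$. The **minimax error** $R_T$ is the infimum of all $r$ for which some defense satisfies $\Pr(\|\widehat\theta-\theta\|_\infty>r)\le\delta$ for every $\theta\in\Theta$ and every attack.

### 3.2 COUNTING TESTS

For atomless data, the clean points are almost surely distinct. The victim can therefore discard repetitions and keep $n$ distinct points from each batch by a fixed rule. Let $N_t(S)$ and $\widetilde N_t(S)$ count the clean points and the kept points in a set $S$. All sets are assumed measurable. Under every attack,

$$N_t(S)-k\le \widetilde N_t(S)\le N_t(S).\tag{1}$$

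Write $F_j(p)=\Pr(\mathrm{Bin}(m,p)\ge j)$. The event $\widetilde N_t(S)\ge j$ has probability at most $F_j(P(S))$ if the data law is $P$, and at least $F_{j+k}(Q(S))$ if it is $Q$. Thus $P$ and $Q$ can produce the same observations only if

$$F_{j+k}(Q(S))\le F_j(P(S))\qquad\text{for all }S\text{ and }j=1,\dots,n.\tag{2}$$

We call this the **count condition**. Equivalently, $Q(S)\le q^\star(P(S))$ for all $S$, where the **frontier** $q^\star$ is

$$q^\star(p)=\min_{1\le j\le n}q_j(p),\qquad q_j=F_{j+k}^{-1}\circ F_j.\tag{3}$$

### 3.3 THE COUNTING DEFENSE

The defense rejects every parameter under which some set is crowded too often.

> **Algorithm 1** Counting Defense
>
> **Require:** a countable class $\mathcal S$ of sets, closed under complements; a tolerance $\tau$
>
> 1. Keep $n$ distinct points from each received batch.
> 2. For $S\in\mathcal S$ and $1\le j\le n$, compute $\widehat F_j(S)=\frac1T\sum_t\mathbf 1\{\widetilde N_t(S)\ge j\}$.
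> 3. Set $\widehat\Theta=\{\theta\in\Theta:\widehat F_j(S)\le F_j(P_\theta(S))+\tau\text{ for all }S\in\mathcal S,\ 1\le j\le n\}$.
> 4. **Return** the center of the smallest coordinate box containing $\widehat\Theta$, or any point if $\widehat\Theta$ is empty.

### 3.4 CONSTRUCTION OF THE ATTACK

A victim could use much more than counts, including any dependence among the survivors. To show that this does not help, we first reduce to the hardest pair allowed by equation 2: the uniform law on $[0,1]$ and the law with distribution function $q^\star$.

We then cut the two batches at a common random location, chosen so that the second batch has exactly $k$ more points to its left. The first batch then has exactly $k$ more points to its right. On each side, we embed the smaller sample in the larger one. The main technical step is to show that the slope of $q^\star$ always permits both embeddings.

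## 4 THEORETICAL ANALYSIS

We begin with the embedding problem, which describes what deletion can imitate perfectly.

**Theorem 1.** *Let $P$ and $R$ be probability laws on $\mathcal Z$. There is a randomized rule that selects $n$ of $m$ i.i.d. points from $P$ so that the selected points, in random order, are i.i.d. from $R$ if and only if*

$$R(S)\ge P(S)^{m/n}\qquad\text{for all }S.$$

*Proof.* Appendix A.2 □

Let $W_m(P,Q)$ be the smallest integer $w$ such that $X\sim P^{\otimes m}$ and $Y\sim Q^{\otimes m}$ can be coupled to differ in at most $w$ coordinates almost surely. This is the $\infty$-Wasserstein distance for the Hamming metric. The following is our main result.

**Theorem 2.** *For all probability laws $P,Q$ on $\mathcal Z$ and all $1\le k<m$, we have $W_m(P,Q)\le k$ if and only if the count condition (2) holds. Consequently,*

$$W_m(P,Q)=\max_S\ W_m\big(\mathrm{Bernoulli}(P(S)),\ \mathrm{Bernoulli}(Q(S))\big).$$

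*Proof.* Appendices A.3 and A.4 □

The common points cannot always be taken to be i.i.d. For example, $\mathrm{Bernoulli}(0.35)$ and $\mathrm{Bernoulli}(0.65)$ satisfy equation 2 for $m=3$ and $k=1$. By Theorem 1, a common i.i.d. subsample would have to give each of the two outcomes probability at least $0.65^{3/2}>1/2$.

For poisoning, Theorem 2 leaves only two possibilities.

**Corollary 1.** *Let $P$ and $Q$ be atomless. If equation 2 holds, there are memoryless attacks on $P$ and on $Q$ whose received streams have the same law for every $T$. If equation 2 fails by $\gamma>0$ for some $S$ and $j$, a counting test distinguishes $P$ from $Q$ under every attack, with error probability at most $e^{-T\gamma^2/2}$.*

*Proof.* Appendix A.4 □

The required budget is determined, to within one observation, by a quantity that does not depend on $m$. Define

$$D(P,Q)=\sup_f\frac{\big|\log\mathbb E_Pe^{f}-\log\mathbb E_Qe^{f}\big|}{\sup f-\inf f},$$

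where $f$ ranges over bounded, measurable, nonconstant functions on $\mathcal Z$.

**Theorem 3.** *For all $P$, $Q$ and $m$,*

$$\lceil mD(P,Q)\rceil\le W_m(P,Q)\le\lceil mD(P,Q)\rceil+1.$$

*Proof.* Appendix A.5 □

Thus $D$ plays the role for per-batch budgets that total variation plays for pooled budgets. Taking $f=s\mathbf 1_S$ with $s\to0$ shows that $D$ is at least the total variation distance. It can be much larger: $D=1$ whenever the two laws have different null sets.

We now turn to estimation. Define

$$\omega=\sup\{\|\theta-\theta'\|_\infty:\ P_{\theta'}(S)\le q^\star(P_\theta(S))\text{ for all }S\}.$$

Let $\omega_{\mathcal S}(\tau)$ be the same supremum over the pairs satisfying $F_{j+k}(P_{\theta'}(S))\le F_j(P_\theta(S))+\tau$ for all $S\in\mathcal S$ and $1\le j\le n$.

**Theorem 4.** *Under Assumption 1, $\lim_{T\to\infty}R_T=\omega/2$. Moreover, if the class $\mathcal S$ in Algorithm 1 has VC dimension $V$, then for every $T$,*

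$$\frac\omega2\le R_T\le\frac{\omega_{\mathcal S}(2\tau_T)}2,\qquad \tau_T=\sqrt{\frac{32\,\big(V\log(mT+1)+\log(8m/\delta)\big)}{T}}.$$

*Algorithm 1 with tolerance $\tau_T$ achieves the upper bound. The lower bound uses only memoryless attacks.*

*Proof.* Appendix A.6 □

Planning strengthens attacks on a fixed victim (Zhang et al., 2020; Anonymous, 2026). Theorem 4 shows that neither planning nor knowledge of future batches increases the limiting minimax error.

## 5 APPLICATIONS

In this section, we evaluate the limit in two standard models. We take $\Theta$ to be a cube, whose side is at least the stated value of $\omega$ when one is given. The quantities $m$, $k$ and $\delta$ are fixed.

### 5.1 APPLICATIONS: MEAN ESTIMATION

Let $\Phi$ be the standard normal distribution function. Then $G_j=F_j\circ\Phi$ is the distribution function of the $j$-th smallest of $m$ standard normals.

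**Proposition 1.** *For $P_\theta=\mathcal N(\theta,I_d)$,*

$$\omega=\min_{1\le j\le n}\ \min_{0<u<1}\big[G_{j+k}^{-1}(u)-G_j^{-1}(u)\big],\qquad R_T=\frac\omega2+O\Big(\sqrt{\tfrac{d\log T}{T}}\Big).$$

*Proof.* Appendix A.7 □

### 5.2 APPLICATIONS: LINEAR REGRESSION

Let $z=(x,y)$ with $y=\langle\theta,x\rangle+\xi$, where $\xi\sim\mathcal N(0,\sigma^2)$ is independent of $x$. The law of $x$ and the noise level $\sigma>0$ are known.

**Proposition 2.**

*(a) If $x\sim\mathcal N(0,I_d)$, then $P_\theta$ and $P_{\theta'}$ satisfy equation 2 if and only if $\|\theta-\theta'\|_2\le\sigma k/\sqrt{m(m-k)}$. Hence $\omega=\sigma k/\sqrt{m(m-k)}$.*

*(b) For a general law of $x$, we have $R_T\to0$ if and only if $\mathbb E e^{c\langle v,x\rangle^2}=\infty$ for every unit vector $v$ and every $c>0$.*

*(c) Suppose that $c_1u^{-\nu}\le\Pr(|\langle v,x\rangle|>u)\le c_2u^{-\nu}$ for all unit $v$ and $u\ge1$, where $c_1,c_2,\nu>0$. Then there are $c,C>0$ such that, for all large $T$,*

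$$c\,T^{-\frac1{\nu(k+1)}}\le R_T\le C\sqrt{\log T}\,\Big(\frac{\log T}{T}\Big)^{\frac1{\nu(k+1)}}.$$

*A linear program achieves the upper bound.*

*Proof.* Appendix A.8 □

The simulated linear task of Anonymous (2026) has $m=10$, $k=5$ and $\sigma=0.1$, so its limiting minimax error is about $0.035$. This limit is governed by tail events and need not be approached over a short horizon.

Part (b) separates the two kinds of budget. Under a pooled budget, nearby parameters can always be confused, because their laws are close in total variation. Under a per-batch budget, heavy-tailed features allow consistent learning for every $k<m$.

## 6 CONCLUSION

In this paper, we characterized the pairs of distributions that deletion and duplication can make indistinguishable, and derived the exact long-run error of the best defense. Three questions remain open. First, we do not show that counting is optimal at each finite horizon. Second, Algorithm 1 requires a correctly specified model and need not be computationally efficient. Third, although the coupling theorems allow atoms, the defense does not, because duplicates can then pass as natural repetitions.

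## AI USE STATEMENT

The results, proofs and text of this paper were produced by an AI model. The proofs have not been formally verified.

## REPRODUCIBILITY STATEMENT

No result relies on numerical experiments. Appendix A contains all proofs and states the external results that they use.

## A APPENDIX

Throughout, $k$ is fixed and $\lambda_i=i/(i+k)$ for $i\ge0$. We write $U$ for the uniform law on $[0,1]$ and $|S|$ for $U(S)$.

### A.1 PRELIMINARIES

It suffices to couple samples as multisets. If two multisets of size $m$ share $n$ points, list the shared points in the same positions and apply one uniform random permutation to both lists. This gives i.i.d. vectors that differ in at most $k$ coordinates.

We call $(P,Q)$ an **image** of $(P',Q')$ if one Markov kernel maps $P'$ to $P$ and $Q'$ to $Q$. A coupling of samples from $(P',Q')$ gives a coupling for any image, with at least as many shared points. To obtain it, apply the kernel once to each shared point and independently to all other points.

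We use Blackwell's (1953) theorem in the following form. *On standard Borel spaces, $(P,Q)$ is an image of $(P',Q')$ if, for every $S$, there is a measurable $\varphi$ with values in $[0,1]$ such that $P(S)=\int\varphi\,dP'$ and $Q(S)=\int\varphi\,dQ'$.*

**Lemma 1.** *Let $G$ be a law on $[0,1]$ with continuous distribution function $g$. If $Q(S)\le g(P(S))$ for all $S$, then $(P,Q)$ is an image of $(U,G)$.*

*Proof.* Let $p=P(S)$. The hypothesis for $S$ and $S^c$ gives $1-g(1-p)\le Q(S)\le g(p)$. Hence a convex combination of $\mathbf 1_{(0,p)}$ and $\mathbf 1_{(1-p,1)}$ serves as $\varphi$. □

### A.2 PROOF OF THEOREM 1

If all $m$ points lie in $S$, so do the $n$ selected points. Hence $P(S)^m\le R(S)^n$ is necessary. For sufficiency, we prove the following statement by induction on $i\ge0$.

> $(\mathrm E_i)$ If $P(S)\le R(S)^{\lambda_i}$ for all $S$, then a sample of size $i$ from $R$ can be coupled to be contained in a sample of size $i+k$ from $P$.

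The case $i=0$ is trivial and needs no hypothesis. For $i\ge1$, Lemma 1 lets us assume that $R=U$ and that $P$ has distribution function $s^{\lambda_i}$.

The maximum of $i+k$ points from $P$ has distribution function $s^{\lambda_i(i+k)}=s^i$. So does the maximum of $i$ uniform points. Make the two maxima equal.

After division by this common maximum, the remaining points are independent of it. They form a sample of size $i-1+k$ from $P$ and a sample of size $i-1$ from $U$. Since $P$ has a decreasing density,

$$P(S)\le|S|^{\lambda_i}\le|S|^{\lambda_{i-1}}.$$

By $(\mathrm E_{i-1})$, the smaller sample can be placed inside the larger one, which proves $(\mathrm E_i)$.

Finally, take $i=n$. The selection rule draws the smaller sample from its conditional law given the larger one. □

### A.3 THE SHAPE OF THE FRONTIER

Fix $j\in\{1,\dots,n\}$ and let $l=n-j$. For $0<p<1$, let $q=q_j(p)$. Then $q>p$, because $F_{j+k}<F_j$ on $(0,1)$. With $b_i(p)=\Pr(\mathrm{Bin}(m,p)=i)$, we have

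$$F_j'(p)=\frac{j\,b_j(p)}p=\frac{(m-j+1)\,b_{j-1}(p)}{1-p}.$$

Differentiating $F_{j+k}(q)=F_j(p)$ gives

$$q_j'(p)=\text{const}\cdot\frac{p^{j-1}(1-p)^{l+k}}{q^{j+k-1}(1-q)^{l}}.\tag{4}$$

We track two logarithmic slopes:

$$\alpha_j:=\frac{p\,q_j'}{q}=\lambda_j\frac{b_j(p)}{b_{j+k}(q)},\qquad \beta_j:=\frac{1-q}{(1-p)\,q_j'}=\lambda_{l+1}\frac{b_{j+k-1}(q)}{b_{j-1}(p)}.\tag{5}$$

We also use the identity

$$F_i(1-p)=1-F_{m+1-i}(p).\tag{6}$$

It shows that the **reflection** $(p,q)\mapsto(1-q,1-p)$ maps the graph of $q_j$ to that of $q_{n+1-j}$ and preserves the region $q\le q^\star(p)$. The reflection exchanges the two slopes.

**Lemma 2.** *At every $p\in(0,1)$, $\alpha_j\le\lambda_j$ implies $\beta_j>\lambda_l$, and $\beta_j\le\lambda_{l+1}$ implies $\alpha_j>\lambda_{j-1}$.*

*Proof.* By reflection, it suffices to prove the first implication. It is trivial for $l=0$. Suppose that $l\ge1$ and that, at a point $(p_0,q_0)$ of the graph, $\alpha:=\alpha_j\le\lambda_j$ and $\beta:=\beta_j\le\lambda_l$.

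Consider the tangent power curve $g(p)=q_0(p/p_0)^\alpha$ on $(0,p_1)$, where $p_1=\min\{1,g^{-1}(1)\}$. Define

$$H(p)=F_j(p)-F_{j+k}(g(p)),\qquad \psi(p)=\log\frac{F_j'(p)}{F_{j+k}'(g(p))\,g'(p)},\qquad \rho(p)=\frac{g(p)(1-p)}{p\,(1-g(p))}.$$

Then $H(0+)=H(p_0)=0$ and $\psi(p_0)=0$, and $H'$ has the sign of $\psi$. Differentiation gives

$$p\,\psi'(p)=\big[j-(j+k)\alpha\big]+\frac p{1-p}\big[l\alpha\rho(p)-(l+k)\big].$$

The first bracket is nonnegative. The second is nonnegative at $p_0$, because $\alpha\rho(p_0)=1/\beta\ge(l+k)/l$. Therefore

$$\rho(p)>\rho(p_0)\quad\Longrightarrow\quad\psi'(p)>0.\tag{7}$$

Next, $p(\log\rho)'=\alpha/(1-g)-1/(1-p)$. Hence $\rho'$ has the sign of

$$\chi(p)=\alpha(1-p)-(1-g(p)).$$

Moreover, $\chi'=\alpha(g/p-1)$ is positive exactly when $g(p)>p$, that is, when $\rho(p)>1$.

*Case 1: $\chi(p_0)\le0$.* Since $\alpha<1$, we have $g(p)/p\ge q_0/p_0>1$ on $(0,p_0]$. Thus $\chi<0$, and so $\rho>\rho(p_0)$, on $(0,p_0)$. By equation 7, $\psi<0$ there, and $H$ is strictly decreasing. This contradicts $H(0+)=H(p_0)$.

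*Case 2: $\chi(p_0)>0$.* To the right of $p_0$, as long as $\chi>0$, the function $\rho$ increases from $\rho(p_0)>1$, and hence $\chi$ increases too. So $\chi$ never reaches zero, and $\rho>\rho(p_0)>1$ throughout $(p_0,p_1)$. In particular $g(p)>p$ there, which forces $g(p_1)=1$. By equation 7, $H$ is strictly increasing on $(p_0,p_1)$, so $H(p_1)>0$. This contradicts $H(p_1)=F_j(p_1)-1\le0$. □

Call $j$ **active** at $p$ if $q_j(p)=q^\star(p)$.

**Lemma 3.** *There are points $0=t_n<t_{n-1}<\dots<t_0=1$ such that $q^\star=q_j$ on $[t_j,t_{j-1}]$. In the interior of this interval, $\alpha_j>\lambda_{j-1}$ and $\beta_j>\lambda_{n-j}$. Moreover, $q^\star$ is concave.*

*Proof.* Fix $p\in(0,1)$ and let $q=q^\star(p)$. The differences $F_i(p)-F_{i+k}(q)$ are nonnegative for $i=0,\dots,n+1$, where $F_0=1$ and $F_{m+1}=0$. They vanish at an active index $j$.

Put $r_i=b_{i+k}(q)/b_i(p)$. Comparing the difference at $j$ with those at $j-1$ and $j+1$ gives

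$$r_{j-1}\le1\le r_j.\tag{8}$$

By equation 5, $\alpha_j\le\lambda_j$ and $\beta_j\le\lambda_{n-j+1}$. Lemma 2 then shows that, at every active index,

$$\lambda_{j-1}<\alpha_j\le\lambda_j,\qquad\lambda_{n-j}<\beta_j\le\lambda_{n-j+1}.\tag{9}$$

We next show that two indices active at the same point are adjacent. For $1\le i\le n$,

$$\frac{r_i}{r_{i-1}}=\frac{q(1-p)}{p(1-q)}\,\lambda_i\,\lambda_{n+1-i},$$

which is strictly log-concave in $i$. Suppose that $j$ and $j'\ge j+2$ are both active. By equation 8, this ratio is at least one at $j$ and at $j'$, so it exceeds one at every index strictly between them. Hence $r_{j'-1}>r_j\ge1$, which contradicts equation 8 for $j'$.

If $j$ and $j+1$ are both active at $p$, equation 9 gives $q_{j+1}'(p)>q_j'(p)$. Thus only $j+1$ is active immediately to the left of $p$, and only $j$ immediately to the right. At all other points, the active index is unique and locally constant.

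As $p\to0$, we have $q_j(p)\sim c_jp^{\lambda_j}$ with $c_j>0$, so only $n$ is active near $0$. By reflection, only $1$ is active near $1$. The active index therefore decreases from $n$ to $1$ in unit steps, which gives the points $t_j$.

Finally, equations 4 and 9 give, on each piece,

$$(\log q_j')'=\frac{(j-1)-(j+k-1)\alpha_j}{p}+\frac{l/\beta_j-(l+k)}{1-p}<0.$$

The slope also drops at each breakpoint, so $q^\star$ is concave. □

### A.4 PROOF OF THEOREM 2 AND COROLLARY 1

If $X$ and $Y$ differ in at most $k$ coordinates and $Y$ has at least $j+k$ points in $S$, then $X$ has at least $j$ points in $S$. This proves that equation 2 is necessary.

For sufficiency, Lemma 1 lets us assume that $P=U$ and that $Q$ has distribution function $q^\star$. By Lemma 3, $Q$ has a decreasing density. Write $X_{(i)}$ and $Y_{(i)}$ for the order statistics.

**Step 1: a common cut.** For $t\in[t_j,t_{j-1}]$,

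$$\Pr(Y_{(j+k)}<t)=F_{j+k}(q^\star(t))=F_j(t)=\Pr(X_{(j)}<t).\tag{10}$$

Consider the nested events

$$\{X_{(1)}<t_0\}\supseteq\{X_{(1)}<t_1\}\supseteq\{X_{(2)}<t_1\}\supseteq\{X_{(2)}<t_2\}\supseteq\dots\supseteq\{X_{(n)}<t_n\}.$$

The first has probability one and the last has probability zero. Up to null sets, their successive differences partition the sample space into cases of two types.

- *Type I*, for $1\le j\le n$: $X_{(j)}\in(t_j,t_{j-1})$. The cut is $t=X_{(j)}$, and we set $i=j-1$.
- *Type II*, for $1\le j<n$: exactly $j$ points of $X$ lie below $t_j$. The cut is $t=t_j$, and we set $i=j$.

Define the cases for $Y$ in the same way, with $Y_{(j+k)}$ in place of $X_{(j)}$. In Type II, exactly $j+k$ points of $Y$ then lie below $t_j$.

By equation 10, the triple (type, $j$, $t$) has the same law for $X$ and $Y$. Make the two triples equal and condition on their value. The numbers of points are as follows.

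| | in $(0,t)$ | at $t$ | in $(t,1)$ |
|---|---|---|---|
| $X$ | $i$ | $j-i$ | $n-j+k$ |
| $Y$ | $i+k$ | $j-i$ | $n-j$ |

Within each batch, the two sides are conditionally independent. Each side is an i.i.d. sample from $U$ or $Q$ conditioned on the corresponding interval. In both types, $t_j\le t\le t_i$.

**Step 2: the left side.** On $(0,t_i)$, the active index is at least $i+1$, so the slope $\alpha$ exceeds $\lambda_i$ by Lemma 3. Hence $q^\star(s)/s^{\lambda_i}$ is increasing on $(0,t]$. For $S\subseteq(0,t)$, the decreasing density of $Q$ gives

$$\frac{Q(S)}{q^\star(t)}\le\frac{q^\star(|S|)}{q^\star(t)}\le\Big(\frac{|S|}t\Big)^{\lambda_i}.$$

By $(\mathrm E_i)$, the $i$ left points of $X$ can be placed among the $i+k$ left points of $Y$.

**Step 3: the right side.** Let $l=n-j$. On $(t_j,1)$, the active index is at most $j$, so the slope $\beta$ exceeds $\lambda_l$. Hence $(1-s)/(1-q^\star(s))^{\lambda_l}$ is decreasing on $[t,1)$. For $S\subseteq(t,1)$, the decreasing density gives $Q(S)\ge1-q^\star(1-|S|)$. Therefore

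$$\frac{|S|}{1-t}\le\Big(\frac{1-q^\star(1-|S|)}{1-q^\star(t)}\Big)^{\lambda_l}\le\Big(\frac{Q(S)}{1-q^\star(t)}\Big)^{\lambda_l}.$$

By $(\mathrm E_l)$, the $l$ right points of $Y$ can be placed among the $l+k$ right points of $X$.

**Step 4: assembly.** Use the two embeddings independently. The batches then share $i+(j-i)+(n-j)=n$ points.

It remains to average over the cut. The pairs of batches that share at least $n$ points form a closed subset of $[0,1]^{2m}$. The pairs of marginals of probability laws on this subset therefore form a convex, weakly compact set. This set contains each pair of conditional laws above, so it contains their mixture $(U^{\otimes m},Q^{\otimes m})$. This proves $W_m(P,Q)\le k$.

The count condition for the Bernoulli pair associated with $S$ is equation 2 for $S$ and $S^c$. This gives the formula for $W_m$, since the budgets $0$ and $m$ are immediate. □

**Proof of Corollary 1.** Suppose that equation 2 holds, and take the coupling $(X,Y)$ above. Choose $n$ coordinates on which $X$ and $Y$ agree, and give them multiplicities in $\{1,\dots,L\}$ that sum to $m$. This is possible because $n\le m\le nL$. It defines $\boldsymbol a\in\mathcal A$ such that $X_i=Y_i$ whenever $a_i>0$.

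The attack on $P$ draws $\boldsymbol a$ from its conditional law given $X$. The attack on $Q$ draws it from its conditional law given $Y$. The received batches have the same law and are independent over time.

If equation 2 fails by $\gamma$, decide for $Q$ when $\widehat F_j(S)>F_j(P(S))+\gamma/2$. By equation 1, an error requires the frequency of a fixed event among the *clean* batches to deviate from its mean by at least $\gamma/2$ in a fixed direction. Hoeffding's inequality bounds this probability by $e^{-T\gamma^2/2}$. □

### A.5 PROOF OF THEOREM 3

Under an optimal coupling, $|\sum_if(X_i)-\sum_if(Y_i)|\le W_m\cdot(\sup f-\inf f)$. Exponentiating and taking expectations gives $mD\le W_m$.

For the upper bound, set $k=\lceil mD\rceil+1$. We may assume $k<m$, so that $D<1$. By Theorem 2, it suffices to verify equation 2 for each $S$. Let $p=P(S)$ and $q=Q(S)$, and assume $p\ne q$, since the other case is immediate.

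Put $\Lambda_p(s)=\log(1-p+pe^s)$. Taking $f=s\mathbf 1_S$ gives

$$|\Lambda_p(s)-\Lambda_q(s)|\le D|s|\qquad\text{for all }s\in\mathbb R.\tag{11}$$

Letting $s\to\pm\infty$ shows that $p,q\in(0,1)$. Define

$$I_p^{\pm}(x)=\sup_{\pm s\ge0}\{sx-\Lambda_p(s)\},\qquad \zeta_p(x)=\sqrt{I_p^+(x)}-\sqrt{I_p^-(x)}.$$

Then $\zeta_p(x)=\operatorname{sgn}(x-p)\sqrt{\mathrm{kl}(x,p)}$, where $\mathrm{kl}$ is the binary relative entropy.

Let $\varepsilon=(k-1)/m\ge D$. By equation 11, $I_q^+(x+\varepsilon)\ge I_p^+(x)$ and $I_q^-(x+\varepsilon)\le I_p^-(x)$. Hence $\zeta_q(x+\varepsilon)\ge\zeta_p(x)$.

Zubkov & Serov (2013) prove that, for $0<p<1$ and $1\le i\le m-1$,

$$\Pr(\mathrm{Bin}(m,p)\le i-1)\le\Phi\big(\sqrt{2m}\,\zeta_p(i/m)\big)\le\Pr(\mathrm{Bin}(m,p)\le i).$$

Apply this to $p$ with $i=j$, and to $q$ with $i=j+k-1$. For $1\le j\le m-k$, we obtain

$$1-F_j(p)\le\Phi\big(\sqrt{2m}\,\zeta_p(j/m)\big)\le\Phi\big(\sqrt{2m}\,\zeta_q(j/m+\varepsilon)\big)\le1-F_{j+k}(q).$$

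This is equation 2. □

### A.6 PROOF OF THEOREM 4

**Lower bound.** Suppose that $(P_\theta,P_{\theta'})$ satisfies equation 2. Under the attacks of Corollary 1, any estimator has the same law for both parameters. If $r<\|\theta-\theta'\|_\infty/2$, the balls of radius $r$ around $\theta$ and $\theta'$ are disjoint. They cannot both have probability at least $1-\delta>1/2$. Hence $R_T\ge\omega/2$.

**Upper bound.** The Vapnik–Chervonenkis inequality (Devroye et al., 1996, Theorem 12.5) states the following. If a class of events has at most $\Pi$ traces on any $T$ points, then all its empirical frequencies over $T$ i.i.d. draws are within $\tau$ of their means, except with probability $8\Pi e^{-T\tau^2/32}$.

By Sauer's lemma, the events $\{N(S)\ge j\}$, with $S\in\mathcal S$ and $1\le j\le n$, have at most $m(mT+1)^V$ traces on $T$ batches. Apply the inequality to the clean batches with $\tau=\tau_T$. Since $\widetilde N_t\le N_t$, the true parameter lies in $\widehat\Theta$ with probability at least $1-\delta$, under every attack.

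Exactly $n$ points are kept from each batch, so $\widehat F_j(S)+\widehat F_{n+1-j}(S^c)=1$. For $\theta,\theta'\in\widehat\Theta$, equation 6 therefore gives

$$1\le F_j(P_\theta(S))+F_{n+1-j}(1-P_{\theta'}(S))+2\tau_T=F_j(P_\theta(S))+1-F_{j+k}(P_{\theta'}(S))+2\tau_T.$$

Thus $\widehat\Theta$ has $\ell_\infty$-diameter at most $\omega_{\mathcal S}(2\tau_T)$. The center of its bounding box is within half this distance of each of its points.

**Limit.** Fix $\varepsilon>0$. The pairs with $\|\theta-\theta'\|_\infty\ge\omega+\varepsilon$ form a compact set. Each of them violates equation 2 for some $S$ and $j$. By continuity, at least half of that violation persists on a neighborhood of the pair.

A finite subcover gives a finite class $\mathcal S$, which we close under complements, and a constant $c>0$ such that $\omega_{\mathcal S}(c)\le\omega+\varepsilon$. For this class $\tau_T\to0$, so $\limsup_TR_T\le(\omega+\varepsilon)/2$. □

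### A.7 PROOF OF PROPOSITION 1

Let $\Delta=\|\theta-\theta'\|_2$. By the Neyman–Pearson lemma, equation 2 need only be checked on halfspaces. It becomes $G_{j+k}(s+\Delta)\le G_j(s)$ for all $s$ and $j$. Equivalently, $\Delta\le G_{j+k}^{-1}(u)-G_j^{-1}(u)$ for all $u$ and $j$.

As $u\to0$, we have $G_j^{-1}(u)\sim-\sqrt{2\log(1/u)/j}$, so this gap diverges. By symmetry, it also diverges as $u\to1$. Its minimum is therefore attained at some $(j,u)$. This gives the formula for $\omega$, because $\|\cdot\|_\infty\le\|\cdot\|_2$ with equality along a coordinate axis.

Let $\mathcal S$ consist of the open and closed halfspaces with rational coefficients, so that $V\le d+1$. By continuity, for the minimizing $(j,u)$ and small $\tau$,

$$\omega_{\mathcal S}(\tau)\le G_{j+k}^{-1}(u+\tau)-G_j^{-1}(u)=\omega+O(\tau).$$

Theorem 4 completes the proof. □

### A.8 PROOF OF PROPOSITION 2

Rescale so that $\sigma=1$, and write $P=P_\theta$, $Q=P_{\theta'}$ and $h=\|\theta-\theta'\|_2$. The case $j=n$ of equation 2 implies

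$$Q(S)^m\le\tbinom mn P(S)^n.\tag{12}$$

**Part (a).** Let $v=(\theta'-\theta)/h$. The vector $(\langle v,x\rangle,\ y-\langle\theta,x\rangle)$ has covariance $I_2$ under $P$ and $\left(\begin{smallmatrix}1&h\\h&1+h^2\end{smallmatrix}\right)$ under $Q$. The components of $x$ orthogonal to $v$ are independent of this vector and standard normal under both laws.

The second matrix has eigenvalues $\kappa$ and $1/\kappa$, where $\sqrt\kappa-1/\sqrt\kappa=h$. Thus $h\le k/\sqrt{mn}$ exactly when $\kappa\le m/n$. After a linear change of variables,

$$P=\mathcal N(0,\mathrm{diag}(1,\kappa,1,\dots,1)),\qquad Q=\mathcal N(0,\mathrm{diag}(\kappa,1,1,\dots,1)).$$

Apply equation 12 to the set where the first coordinate exceeds $u$. Letting $u\to\infty$ shows that $\kappa\le m/n$ is necessary.

Conversely, the Neyman–Pearson sets for $\mathcal N(0,\kappa I_2)$ against $\mathcal N(0,I_2)$ are complements of discs. Their probabilities under the two laws have the form $e^{-s/\kappa}$ and $e^{-s}$. Hence every randomized test of size $p$ has power at most $p^{1/\kappa}$.

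Let $R=\mathcal N(0,I_{d+1})$. Both $(P,R)$ and $(Q,R)$ are images of this planar pair, obtained by dropping one coordinate and appending independent standard normals. If $\kappa\le m/n$, it follows that $\max\{P(S),Q(S)\}\le R(S)^{n/m}$ for all $S$. By Theorem 1, both batches can be built around the same $n$ points from $R$. Hence $W_m(P,Q)\le k$.

**Part (b).** By Theorem 4, $R_T\to0$ exactly when $\omega=0$.

Suppose that equation 2 holds for some $\theta\ne\theta'$. Put $s=\langle\theta'-\theta,x\rangle$ and

$$S=\{|s|>u,\ \operatorname{sgn}(s)(y-\langle\theta,x\rangle)>|s|\}.$$

Then $Q(S)=\frac12\Pr(|s|>u)$ and $P(S)\le e^{-u^2/2}$. Equation 12 gives $\Pr(|s|>u)\le4e^{-nu^2/(2m)}$, so $s$ is sub-Gaussian.

Conversely, suppose that $\mathbb Ee^{c\langle v,x\rangle^2}<\infty$ for some unit $v$ and $c>0$. Take $\theta$ in the interior of $\Theta$ and $\theta'=\theta+hv$. The likelihood ratio $\ell=dQ/dP$ satisfies

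$$\mathbb E_P\ell^i=\mathbb E\exp\big(i(i-1)h^2\langle v,x\rangle^2/2\big)\to1\qquad\text{as }h\to0$$

for each integer $i\ge0$. Hence $\mathbb E_P(\ell-1)^{2m}\to0$. By Hölder's inequality, uniformly in $S$,

$$Q(S)-P(S)\le\|\ell-1\|_{L^{m/k}(P)}\,P(S)^{n/m}=o(1)\,P(S)^{n/m}.$$

On the other hand, $q^\star(p)>p$ on $(0,1)$ and $q^\star(p)\sim c_np^{n/m}$ at $0$. So $q^\star(p)-p\ge c'p^{n/m}$ on $[0,1/2]$ for some $c'>0$. For small $h$, we therefore have $Q(S)\le q^\star(P(S))$ whenever $P(S)\le1/2$.

The only other nontrivial case is $Q(S)>P(S)>1/2$. Here the same argument, with the laws exchanged, gives $P(S^c)\le q^\star(Q(S^c))$. By reflection, this is the required inequality. Hence $\omega>0$.

**Part (c), upper bound.** Let $b=\sqrt{2\log(4mT/\delta)}$. Return any $\widehat\theta$ satisfying $|y-\langle\widehat\theta,x\rangle|\le b$ on all received points. With probability at least $1-\delta/2$, all $mT$ noise variables are at most $b$ in absolute value. Then $\theta$ is feasible, and $|\langle\widehat\theta-\theta,x\rangle|\le2b$ on every received point.

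For a unit vector $v$, consider the event that a clean batch has at least $k+1$ points with $|\langle v,x\rangle|>u$. These events form a class of finite VC dimension, and each has probability at least $(c_1u^{-\nu})^{k+1}$.

The $\varepsilon$-net theorem (Haussler & Welzl, 1987) states that, with probability at least $1-\delta/2$, $T$ i.i.d. draws hit every event of such a class whose probability is at least $C'\log T/T$. Here $C'$ depends only on $\delta$ and the VC dimension. Choose $u$ to be a small constant times $(T/\log T)^{1/(\nu(k+1))}$. Then, for every $v$, some point with $|\langle v,x\rangle|>u$ survives the attack. Thus $\|\widehat\theta-\theta\|_2\le2b/u$.

**Part (c), lower bound.** Take $\theta'=\theta+he_1$ and fix a small $\varepsilon>0$ depending only on $m$ and $k$. Under either law, $|\log\ell|\le h|x_1\xi|+h^2x_1^2/2$. By the tail assumption, this exceeds $\varepsilon$ with probability at most $\eta:=C''h^\nu$. Hence, for all $S$,

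$$Q(S)\le e^\varepsilon P(S)+\eta,\qquad P(S)\le e^\varepsilon Q(S)+\eta.$$

Let $\pi=e^\varepsilon/(1+e^\varepsilon)$. As in Kairouz et al. (2015), Blackwell's theorem shows that $(P,Q)$ is an image of the following pair on the letters $\{1,2,3,4\}$:

$$\big((1-\eta)\pi,\ (1-\eta)(1-\pi),\ \eta,\ 0\big),\qquad\big((1-\eta)(1-\pi),\ (1-\eta)\pi,\ 0,\ \eta\big).$$

Call the letters 3 and 4 exceptional. Condition on a batch having at most $k$ exceptional letters, an event with the same probability under both laws. We claim that, under either law, we can keep $n$ ordinary letters so that the number of kept 1s is exactly $\mathrm{Bin}(n,1/2)$.

If the batch contains an exceptional letter, keep any $n$ ordinary letters. This case has conditional probability $w\le m\eta$ and produces some count law $\mu$.

Otherwise, the number $N$ of 1s is $\mathrm{Bin}(m,\pi)$ or $\mathrm{Bin}(m,1-\pi)$. We may keep any number $J\in\{0,\dots,n\}$ of 1s with $N-k\le J\le N$. We want $J$ to have the law $(\mathrm{Bin}(n,1/2)-w\mu)/(1-w)$, which is a probability law for small $\eta$. The quantile coupling achieves this provided that

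$$\Pr(N\ge j+k)\le\Pr(J\ge j)\le\Pr(N\ge j),\qquad j=1,\dots,n.$$

These inequalities are strict at $\varepsilon=\eta=0$. They therefore hold for small $\varepsilon$ and $\eta$, uniformly in $\mu$. This proves the claim.

Consequently, batches from $P$ and $Q$ can be coupled to share $n$ points, except with probability at most $\binom m{k+1}\eta^{k+1}$. Use the attacks constructed in Corollary 1, making no edit when the coupling fails. The received streams then have total variation distance at most $T\binom m{k+1}\eta^{k+1}$.

This is below $1-2\delta$ when $h$ is a small constant times $T^{-1/(\nu(k+1))}$. The disjoint-ball argument of Appendix A.6 then gives $R_T\ge h/2$. □
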